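# Truncated CDP in the Robust Shuffle Model: Unavoidable Gaussian Tails and Optimal Histograms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For constant privacy parameters, truncated concentrated differential privacy (tCDP) lets a trusted curator release a $k$-bin histogram with error $O(\log\log(k/\beta))$ and failure probability $\beta$. We determine how much of this survives in the robust shuffle model. There, $n$ users run the same randomizer for one round, and privacy must withstand the loss of a constant fraction of them. For large enough $n$, the optimal error is $\Theta(\log\log k+\sqrt{\log(1/\beta)})$. The $\sqrt{\log(1/\beta)}$ lower bound holds for a single count, with unlimited communication, and even under approximate differential privacy. The matching protocol correlates its noise across bins, and we show that for large $n$ this is necessary.

**KEYWORDS:** differential privacy, shuffle model, infinite divisibility, reverse hypercontractivity

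## 1 INTRODUCTION

Differential privacy (DP) [13] and its variants each limit how thin the tails of added noise can be. Pure DP stops at exponential tails, and concentrated DP (CDP) [8, 14] stops at Gaussian tails. Bun, Dwork, Rothblum and Steinke [7] introduced truncated CDP, which allows their *sinh-normal* noise, whose tails are doubly exponential. For a histogram with $k$ bins and failure probability $\beta$, this noise gives $(\rho,\omega)$-tCDP with error

$$O\left(\omega\log\left(1+\frac{\sqrt{\log(k/\beta)}}{\omega\sqrt\rho}\right)\right). \tag{1}$$

The dependence on both $k$ and $1/\beta$ is exponentially better than that of Gaussian noise.

This result assumes a curator who sees the data and samples the noise. Laplace and Gaussian noise need no such party, because they are infinitely divisible: each user can contribute a share, and only the sum is revealed. Sinh-normal noise is not infinitely divisible. But users may encode their data in any way they like, so this does not settle whether the accuracy in (1) needs a curator. We settle it in the following model.

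**Definition 1.** *An $n$-user* protocol *consists of a countable abelian group $G$, a randomizer $R$ that maps each input to a random element of $G$, and an analyzer. The users independently draw $Y_i\leftarrow R(x_i)$, and the analyzer sees the* transcript *$\sum_iY_i$. The protocol satisfies a privacy guarantee* $\gamma$-robustly *if the map $x\mapsto\sum_{i\in H}Y_i$ satisfies it for every $H\subseteq[n]$ with $|H|\ge\gamma n$.*

A finite group $G$ models secure aggregation. A *shuffle protocol* [9] is the case in which $Y_i$ is a nonnegative integer vector, listing how many copies of each message user $i$ sends. Robustness [3] protects against users who drop out or collude with the analyzer. Accuracy is required only when all $n$ users take part.

**Summary of Results.** Treat $\rho$, $\omega$ and $\gamma<1$ as constants for now.

- **Gaussian tails are unavoidable.** If $n\ge\log(1/\beta)$, every robust protocol has error $\Omega(\sqrt{\log(1/\beta)})$, even for one count. This is exponentially worse than (1).
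- **The dependence on $k$ survives.** A robust shuffle protocol attains error $O(\log\log k+\sqrt{\log(1/\beta)})$. For large enough $n$, its error is optimal in all of $k,\beta,\rho,\omega$, in the range given in Corollary 4.
- **Correlation is necessary.** Robust protocols that randomize each bin independently have error $\Omega(\sqrt{\log k})$ once $n\ge k\sqrt{\log k/\rho}$.
- **Threshold queries lose their advantage.** They require error $\Omega(\min\{n,\sqrt{\log k}\})$, against $\tilde O(\log\log k)$ with a curator [7].

**Organization.** **Sections 1.1** and **1.2** state the main theorems, and **Section 1.3** compares them with earlier work. **Section 2** collects basic facts. **Section 3** proves the tail lower bound, and **Section 4** gives the protocol. **Section 5** proves the remaining lower bounds.

### 1.1 A Limit on Tail Decay

Each user holds an item in $[k]$, and $q_u(x)$ is the number of users holding $u$. A histogram protocol has *error $E$ at failure probability $\beta$* if, on every dataset, with probability at least $1-\beta$ all of its estimates satisfy $|\hat q_u-q_u(x)|\le E$. In the *Gap-Max* problem for these counts, the most popular item is promised to lead by an integer $\mathrm{GAP}\ge1$, and the goal is to name it.

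**Theorem 2 (Gaussian Tails).** *Let $k\ge2$, $\gamma\in(0,1)$, $\rho\in(0,1]$, $\omega>1$ and $\beta\in[0,1/8)$. Every $\gamma$-robustly $(\rho,\omega)$-tCDP histogram protocol has error*

$$\Omega\left((1-\gamma)\cdot\min\left\{n,\ \sqrt{\frac n\rho},\ \sqrt{\frac{\log(1/\beta)}{\rho}}\right\}\right)$$

*at failure probability $\beta$. The same bound holds for $\mathrm{GAP}$. Both bounds also hold for $\gamma$-robust $(\varepsilon,\delta)$-DP with $0<\varepsilon\le1$ and $\delta\le1/4$, with $\varepsilon+\delta$ in place of $\sqrt\rho$.*

The case $\beta=0$ is already informative. Using truncated Laplace noise, an $(\varepsilon,\delta)$-DP curator can guarantee error $O(\log(1/\delta)/\varepsilon)$ with certainty. A robust protocol that never fails has error $\Omega(\sqrt n)$, even if it only tolerates the loss of one user in a hundred.

The proof uses the randomness of the other users to hide one change to the data after another. Each use biases that randomness. We repair the bias by exchanging a small fraction of those users for fresh ones, and reverse hypercontractivity shows that the repair succeeds often enough.

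### 1.2 An Optimal Protocol

Define

$$E^*=\omega\log\left(1+\frac{\sqrt{\log k}}{\omega\sqrt\rho}\right)+\sqrt{\frac{\log(1/\beta)}{\rho}}.$$

**Theorem 3 (Histograms).** *Let $k\ge2$, $\gamma\in(0,1)$, $\rho\in(0,1]$ and $\beta\in(0,1/2]$, and let $\omega>1$ satisfy $\omega\ge1/\sqrt\rho$. For every $n$ there is a $\gamma$-robustly $(\rho,\omega)$-tCDP shuffle protocol with histogram error $O_\gamma(E^*)$ at failure probability $\beta$. For fixed $\rho,\omega,\gamma$, each user sends $(1+k/n)\cdot\mathrm{polylog}(nk/\beta)$ messages in expectation.*

Reporting the largest estimate solves Gap-Max for these counts with $\mathrm{GAP}=O_\gamma(E^*)$.

**Corollary 4 (Optimality).** *Suppose in addition that $\omega\ge2$, $\beta\le1/10$ and $n\ge E^*+\log(1/\beta)$. Then the optimal histogram error of a $\gamma$-robustly $(\rho,\omega)$-tCDP protocol is $\Theta_\gamma(E^*)$.*

By Theorem 2, each bin on its own must have at least Gaussian tails, so a union bound over bins cannot prove Theorem 3. Our protocol makes the rare bad events coincide. Noise arrives in *packets*, each of which adds a bounded amount to every bin. The number of packets is random, but it is the same for all bins.

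### 1.3 Relationship to Prior Work

**Lower bounds.** The packing bounds of [7] are doubly logarithmic, so they cannot give Theorem 2. The other lower bounds we know for robust protocols with unlimited communication use a reduction to pan-privacy [3, 10]. That route is also closed, since a pan-private counter can add sinh-normal noise at the start and end of its stream.

It is classical that a nondegenerate infinitely divisible law on $\mathbb R$ cannot have both tails lighter than Gaussian [23]. That fact concerns the size of additive noise, whereas Theorem 2 covers arbitrary encodings and analyzers. Our proof uses an inequality of Mossel, Oleszkiewicz and Sen [21].

**Protocols.** Distributed noise generation goes back to [12]. The distributed discrete Gaussian [20] and Skellam [1] mechanisms, and the histogram protocol of [17], use independent noise in each coordinate. The closest result to Theorem 3 is that of Balcer and Cheu [2], whose histogram error does not depend on $k$. Their guarantee is approximate DP, which does not imply tCDP. Recent work on selection and output size under Rényi DP [6, 18] assumes a curator. We know of no earlier robust protocol with tCDP and error $o(\sqrt{\log k})$ for all $n$.

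We borrow three ideas. A few randomly chosen users supply the noise [22], noise is sent as whole vectors [11], and a small chance of ignoring one's input keeps the privacy loss finite [15, 16].

**Scope.** Our lower bounds use one round, a common randomizer without shared coins, and $\gamma<1$. Some such restrictions are needed. Any curator can be emulated statistically with two rounds and an honest majority [4], or with user-specific randomizers and no robustness [5]. We leave open the case of robust protocols with user-specific randomizers. We also leave open whether Theorem 3 can be achieved with total communication polylogarithmic in $k$.

## 2 DEFINITIONS AND BASIC PROPERTIES

Logarithms are natural, and neighboring datasets differ in one entry.

**Definition 5** ([7]). *A mechanism $M$ is $(\rho,\omega)$-tCDP if $\mathrm D_\alpha(M(x)\|M(x'))\le\rho\alpha$ for all neighbors $x,x'$ and all $\alpha\in(1,\omega)$. Here $\mathrm D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_yP(y)^\alpha Q(y)^{1-\alpha}$.*

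### 2.1 Overlap

The *overlap* of $P$ and $Q$ is $\mathrm{ov}(P,Q)=1-\mathrm{TV}(P,Q)$. It is the largest probability of agreement under a coupling. It is also the smallest possible sum of the two error probabilities of a test between $P$ and $Q$.

Write $*$ for convolution on $G$. Convolving with a common law cannot increase total variation distance. Changing one factor at a time therefore gives

$$\mathrm{TV}(C*A^{*h},\,C*B^{*h})\le h\cdot\mathrm{TV}(C*A,\,C*B). \tag{2}$$

Call a mechanism *$\tau$-stable* if its output laws on neighbors are within total variation distance $\tau$. A $(\rho,\omega)$-tCDP mechanism has KL divergence at most $\rho$ on neighbors, so it is $\sqrt{\rho/2}$-stable by Pinsker's inequality. An $(\varepsilon,\delta)$-DP mechanism is $(\varepsilon/2+\delta)$-stable. Under the hypotheses of Theorem 2, both values are at most $3/4$.

### 2.2 From Tail Bounds to tCDP

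The following is a routine converse to the tail bounds of [7]. Put $\psi(t)=\min\{t^2/\rho,\ \omega t\}$.

**Lemma 6.** *Let $\omega\ge1/\sqrt\rho$, and let $P,Q$ have the same countable support. Suppose that $P[\log(P/Q)>t]$ and $Q[\log(Q/P)>t]$ are at most $3e^{-10\psi(t)}$ for all $t>0$. Then $\mathrm D_\alpha(P\|Q)\le\rho\alpha$ for all $\alpha\in(1,\omega)$.*

*Proof.* Let $\lambda=\alpha-1$. Then

$$e^{\lambda \mathrm D_\alpha(P\|Q)}-1=\sum_y\left[P(P/Q)^\lambda-(1+\lambda)P+\lambda Q\right].$$

Where $P>Q$, the summand is $P\cdot\phi_1(\log(P/Q))$, with $\phi_1(t)=e^{\lambda t}-(1+\lambda)+\lambda e^{-t}$. Where $P<Q$, it is $Q\cdot\phi_2(\log(Q/P))$, with $\phi_2(t)=e^{-(1+\lambda)t}-(1+\lambda)e^{-t}+\lambda$. Both functions vanish at $0$, and for $t\ge0$ both derivatives lie in $[0,\lambda(1+\lambda)te^{\lambda t}]$. So the sum is at most

$$6\lambda(1+\lambda)\int_0^\infty te^{\lambda t-10\psi(t)}\,dt.$$

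Since $\lambda<\omega$, we have $\lambda t-5\psi(t)\le\rho\lambda^2/20$. Also $\int_0^\infty te^{-5\psi(t)}dt\le\rho/10+1/(25\omega^2)\le0.14\rho$. With $z=\rho\lambda(1+\lambda)$, the sum is thus at most $ze^{z/2}\le e^z-1$. □

## 3 GAUSSIAN TAILS ARE UNAVOIDABLE

Write $\eta=1-\gamma$. Fix inputs $u,v,a,b$, not necessarily distinct. Let $P_\Delta$ be the law of the transcript when $\Delta$ users hold $u$ and the other $n-\Delta$ hold $a,b,a,b,\dots$. Define $Q_\Delta$ in the same way with $v$ in place of $u$.

**Theorem 7.** *Suppose a protocol is $\gamma$-robustly $\tau$-stable, with $0<\tau\le3/4$. For every integer $1\le\Delta\le\eta n/2$,*

$$\mathrm{ov}(P_\Delta,Q_\Delta)\ \ge\ \exp\left(-\frac{90(1+3\tau\Delta)^2}{\eta}\right)-\exp\left(-\frac{\eta n}{48}\right).$$

Inequality (2) is useless once $\Delta$ exceeds $1/\tau$. One would like to split the users into about $\tau\Delta$ teams and let each team hide part of the change. But a small team need not hide anything, since privacy is promised only for $\gamma n$ users together. The next theorem reuses a single large team.

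**Theorem 8.** *Let $C,A_1,\dots,A_T,B_1,\dots,B_T$ be distributions on $G$. Suppose that $\mathrm{ov}(C^{*m}*A_t,\ C^{*m}*B_t)\ge\kappa>0$ for every $t$. Then for every $s\in(0,1)$ and every integer $M\ge0$,*

$$\mathrm{ov}\left(C^{*(m+M)}*A_1*\cdots*A_T,\ \ C^{*(m+M)}*B_1*\cdots*B_T\right)\ \ge\ \kappa^{8T/s}-\mathbb P[\mathrm{Bin}(mT,s)>M].$$

We need one auxiliary lemma. For a function $f$ on $G^m$, let $\mathsf N_sf(w)$ be the expectation of $f$ after each coordinate of $w$ is independently resampled from $C$ with probability $s$. Write $\|f\|_p=(\mathbb E f^p)^{1/p}$, where the expectation is under the product law $C^m$. The lemma is a special case of reverse hypercontractivity [21], and we include a short proof.

**Lemma 9.** *Let $s\in(0,1)$ and $p=s/4$. For bounded $f\ge0$, we have $\|\mathsf N_sf\|_{-p}\ge\|f\|_p$.*

*Proof.* First let $m=1$. We may assume $\mathbb Ef=1$, so that $\mathsf N_sf=(1-s)f+s$. Put $y=(1-s)x+s$ and $\phi(x)=y^{-p}+x^p$. The AM–GM inequality with weights $\frac{2-p}{2+p}$ and $\frac{2p}{2+p}$ gives

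$$y^{2+p}\ge(1-s)^2x^{2-p}(s/p)^{2p}=16^p(1-s)^2x^{2-p}.$$

Hence, as $p\le1/4$,

$$\phi''(x)\le px^{p-2}\left[(1+p)16^{-p}-(1-p)\right]\le0.$$

By Jensen's inequality, $\mathbb E(\mathsf N_sf)^{-p}+\mathbb Ef^p\le\phi(1)=2$. The product of these two terms is therefore at most $1$, which is the claim.

For $m>1$, write $\mathsf N_s=\mathsf N'\mathsf N''$, where $\mathsf N'$ acts on the first coordinate and $\mathsf N''$ on the remaining coordinates $w''$. Put $F(w'')=\|f(\cdot,w'')\|_p$. The case $m=1$ and the concavity of $\|\cdot\|_p$ on nonnegative functions give

$$\|\mathsf N_sf(\cdot,w'')\|_{-p}\ \ge\ \|\mathsf N''f(\cdot,w'')\|_p\ \ge\ \mathsf N''F(w'').$$

Take $\|\cdot\|_{-p}$ over $w''$ and apply the induction hypothesis to $F$. □

*Proof of Theorem 8.* For each $t$, fix a coupling $\Gamma_t$ of $(w,a_t)\sim C^m\times A_t$ and $(w',b_t)\sim C^m\times B_t$ under which

$$\sum_iw_i+a_t=\sum_iw_i'+b_t \tag{3}$$

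with probability at least $\kappa$. To obtain it, couple the two sums optimally and then draw the summands conditionally.

Start with a *team* $w\sim C^m$, an infinite *reserve* $r_1,r_2,\ldots\sim C$, and elements $a_t\sim A_t$, all independent. In round $t=1,\dots,T$, do the following.

1. Replace $(w,a_t)$ by a pair $(w',b_t)$ drawn from $\Gamma_t$ conditionally on $(w,a_t)$. The round *succeeds* if (3) holds.
2. Mark each position of the team independently with probability $s$. Swap the entry at each marked position with the entry at the first reserve position not used before.

*The process is a coupling.* Condition on all the marks. Step 1 carries one product law to another, and Step 2 permutes independent entries with a common law. So at the end the team, the reserve and $b_1,\dots,b_T$ are again independent, and $b_t\sim B_t$.

Consider the total of the team, the first $M$ reserve entries, and whichever of $a_t,b_t$ is present for each $t$. The initial and final totals have the two laws in the theorem. They are equal if every round succeeds and at most $M$ swaps occur. The number of swaps has law $\mathrm{Bin}(mT,s)$. It remains to show that every round succeeds with probability at least $\kappa^{8T/s}$.

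*The success probability.* Unused reserve entries are independent of the past, so the team evolves as a Markov chain, and Step 2 acts as $\mathsf N_s$. Let $f_t(w)$ be the probability that rounds $t,\dots,T$ all succeed, given that round $t$ starts with team $w$. Then $f_{T+1}=1$ and

$$f_t(w)=\mathbb E_{\Gamma_t}\left[I\cdot g(w')\mid w\right],\qquad g=\mathsf N_sf_{t+1},$$

where $I$ is the indicator of (3). Let $p=s/4$. We apply Jensen's inequality, then Cauchy–Schwarz, then Lemma 9, using that $w$ and $w'$ both have law $C^m$:

$$\mathbb Ef_t^p\ \ge\ \mathbb E_{\Gamma_t}\left[I\cdot g(w')^p\right]\ \ge\ \frac{(\mathbb E I)^2}{\mathbb Eg^{-p}}\ \ge\ \kappa^2\,\mathbb Ef_{t+1}^p.$$

Hence $\mathbb Ef_1\ge\|f_1\|_p\ge\kappa^{2T/p}=\kappa^{8T/s}$. □

*Proof of Theorem 7.* If $\eta n<12$, the claimed bound is negative, so assume $\eta n\ge12$. Write $R_x$ for the law of $R(x)$, and treat each pair of background users as one unit with law $C=R_a*R_b$. Put

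$$m=\lceil\gamma n/2\rceil,\qquad M=\lfloor(n-\Delta)/2\rfloor-m\ \ge\ \eta n/4-3/2\ \ge\ \eta n/8.$$

Since $\gamma n\le2m+1\le n$, robustness gives $\mathrm{TV}(C^{*m}*R_u,\ C^{*m}*R_v)\le\tau$.

Let $h=\lfloor3/(4\tau)\rfloor$, so that $h\ge3/(8\tau)$. Write $\Delta=h_1+\dots+h_T$ with every $h_t\le h$ and $T=\lceil\Delta/h\rceil\le1+3\tau\Delta$. By (2), the laws $A_t=R_u^{*h_t}$ and $B_t=R_v^{*h_t}$ satisfy the hypothesis of Theorem 8 with $\kappa=1/4$.

Take $s=\eta/(8T)$. Then $\kappa^{8T/s}\ge e^{-90T^2/\eta}$. Since $m\le n/2$, the binomial has mean at most $\eta n/16$. By the Chernoff bound it exceeds $M$ with probability at most $e^{-\eta n/48}$. If $n-\Delta$ is odd, adding the one remaining user cannot decrease the overlap. □

### 3.1 Consequences for Accuracy

**Corollary 10.** *Let $0<\tau\le3/4$ and $\beta\in[0,1/8)$. Put $B=\min\{n,\log(1/\beta)\}$ and $X=\min\{n,\sqrt B/\tau\}$. There is a positive integer $\Delta\in[\eta X/1600,\,X]$, depending only on $n,\gamma,\tau,\beta$, such that $\mathrm{ov}(P_\Delta,Q_\Delta)>2\beta$ for every $\gamma$-robustly $\tau$-stable protocol.*

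*Proof.* If $B\le(600/\eta)^2$, take $\Delta=\min\{n,\lfloor3/(4\tau)\rfloor\}$. The triangle inequality gives overlap at least $1-\tau\Delta\ge1/4$.

Otherwise take $\Delta=\lfloor\min\{\eta n/2,\ \eta\sqrt B/(600\tau)\}\rfloor$. Then $1+3\tau\Delta\le\eta\sqrt B/100$. By Theorem 7, the overlap is at least

$$e^{-\eta B/100}-e^{-\eta B/48}>2e^{-B}\ge2\beta.$$

In both cases $\Delta$ lies in the stated range. □

*Proof of Theorem 2.* Take $u=a=1$ and $v=b=2$, with $\tau$ from Section 2.1 and $\Delta$ from Corollary 10. No test between $P_\Delta$ and $Q_\Delta$ has both error probabilities at most $\beta$. The two datasets differ by $\Delta$ in the count of item 1, so the histogram error is at least $\Delta/2$. Item 1 leads by at least $\Delta-1$ in the first dataset, and item 2 leads by at least $\Delta-1$ in the second. So $\mathrm{GAP}\ge\Delta$. □

## 4 LAYERED NOISE

The noise has several levels. Higher levels have more packets, and their packets are narrower. Each level makes privacy losses of one magnitude unlikely. After the first level, each costs only $O_\gamma(\omega)$ in error, however many bins there are.

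Set

$$\Lambda=\max\{\rho\omega^2,\ \log(1/\beta)\}\ge1,\qquad \xi=\frac{\beta}{3nk},\qquad A=\frac{1100}{\gamma}.$$

Let $J\ge1$ be the least integer with $2^J\Lambda\ge2\omega\log(1/\xi)$. The rates and widths of the levels are

$$\nu_j=A2^j\Lambda\quad(0\le j\le J),\qquad v_0=\frac4{\sqrt{\rho\Lambda}},\qquad v_j=\frac{8\omega}{2^j\Lambda}\quad(1\le j\le J).$$

Finally, let $g=\lceil1/\min_jv_j\rceil$ and $W_j=\lceil gv_j\rceil$, so that $gv_j\le W_j\le2gv_j$.

**Algorithm 11. *Layered Histogram Protocol***

- *Data messages.* For each $u\in[k]$, user $i$ flips the bit $\mathbf 1[x_i=u]$ independently with probability $\xi$. If the result is 1, the user sends $g$ copies of $u$.
- *Noise messages.* For each level $j$, the user sends a $\mathrm{Poisson}(\nu_j/n)$ number of packets. A packet consists of one tag "$j$" and, independently for each $u$, a number of copies of $u$ that is uniform on $\{0,\dots,W_j\}$.
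- *Analyzer.* Let $N_j$ be the number of tags "$j$" and $Z_u$ the number of copies of $u$. Output $\hat q_u=\left(Z_u-\sum_jN_jW_j/2\right)/g$.

The total noise is compound Poisson, and hence infinitely divisible.

### 4.1 Privacy

Given the packet counts, the noise in a bin is a sum of independent uniform variables. It is therefore symmetric and log-concave [19]. The next lemma bounds the privacy loss of such noise by a quantity that multiplies across summands. For a bounded random variable $S$, define

$$b_S(\theta)=\frac{\mathbb Ee^{\theta S/2}}{\sqrt{\mathbb Ee^{\theta S}}}\le1.$$

**Lemma 12.** *Let $S$ have a log-concave mass function $\pi$ whose support is a finite interval of integers. For every integer $g\ge1$ and every $\theta>0$,*

$$\mathbb P\left[\pi(S)>e^{2\theta g}\pi(S+g)\right]\le\sqrt2\,e^{\theta g/2}\,b_S(\theta).$$

*Proof.* Let $z$ be the least point of the support with $\pi(z+1)<e^{-2\theta}\pi(z)$. The top of the support has this property, so $z$ exists. By log-concavity, $\pi(y+1)\le e^{-2\theta}\pi(y)$ for all $y\ge z$. Thus $\mathbb P[S>z+t]\le e^{-2\theta t}$ for all $t\ge0$, which gives $\mathbb Ee^{\theta S}\le2e^{\theta z}$.

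The event in the lemma forces $S+g\ge z$. By Markov's inequality, its probability is at most $e^{\theta(g-z)/2}\,\mathbb Ee^{\theta S/2}$. Now substitute $e^{-\theta z/2}\le\sqrt{2/\mathbb Ee^{\theta S}}$. □

**Lemma 13.** *If $U$ is uniform on $\{0,\dots,W\}$, then $1-b_U(\theta)\ge\min\{1,\theta^2W^2\}/100$.*

*Proof.* Let $V=U-W/2$, which is symmetric, and let $K=\mathbb E\cosh(\theta V)\ge1+\theta^2W^2/24$. Then

$$b_U(\theta)^2=\frac{(\mathbb E\cosh(\theta V/2))^2}{K}\le\frac{\mathbb E\cosh^2(\theta V/2)}{K}=\frac{1+K}{2K}.$$

Hence $1-b_U(\theta)\ge\frac14\left(1-\frac1K\right)\ge\frac{\theta^2W^2}{4(24+\theta^2W^2)}$. □

*Proof of privacy in Theorem 3.* Fix $H$ with $|H|\ge\gamma n$, and let one user of $H$ change from $u$ to $u'$. Adding the other users' data messages is postprocessing, so we may omit them. The packet counts $N_j$ of $H$ are independent Poisson variables with means at least $\gamma\nu_j$, and they do not depend on the data. Given these counts, the bins are independent. The privacy loss is therefore $L=L_u+L_{u'}$, with one term for each affected bin.

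Condition on the counts, and let $S$ be the noise in one bin. Let $P_0$ and $P_1$ be the laws of $S$ and $S+g$. In each affected bin we compare

$$P=(1-\xi)P_1+\xi P_0\qquad\text{and}\qquad Q=\xi P_1+(1-\xi)P_0,$$

in one order or the other. By the symmetry of $S$, the order does not matter. The two laws have the same support, and $P/Q\le1/\xi$. Wherever $P>Q$, we have $P\le P_1$ and $Q\ge P_0$. So for $t>0$,

$$P[\log(P/Q)>t/2]\le P_1\left[P_1>e^{t/2}P_0\right].$$

Lemma 12 with $\theta=t/(4g)$ bounds the right side by $\sqrt2\,e^{t/8}\prod_jb_j^{N_j}$. Here $b_j$ is the value of $b_U(\theta)$ for $U$ uniform on $\{0,\dots,W_j\}$.

A Poisson variable $N$ with mean $\nu$ has $\mathbb Eb^N=e^{-\nu(1-b)}$. Average over the counts, apply Lemma 13, and take a union bound over the two bins:

$$\mathbb P[L>t]\le2\sqrt2\,e^{t/8}\exp\left(-11\sum_{j=0}^J2^j\Lambda\min\left\{1,(tv_j/4)^2\right\}\right). \tag{4}$$

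There are three cases.

- If $\omega t\le\Lambda$, the term $j=0$ of the sum is $\min\{\Lambda,t^2/\rho\}\ge\psi(t)$.
- If $2^{j-1}\Lambda<\omega t\le2^j\Lambda$ for some $1\le j\le J$, then $tv_j/4\ge1$. So the $j$th term is $2^j\Lambda\ge\psi(t)$.
- If $\omega t>2^J\Lambda$, then $t>2\log(1/\xi)$, and $\mathbb P[L>t]=0$.

In every case $\mathbb P[L>t]\le2\sqrt2\,e^{t/8-11\psi(t)}$. For $t\le0.4$ we have $2\sqrt2\,e^{t/8}\le3$, and for $t>0.4$ we have $t/8\le\psi(t)$. Thus $\mathbb P[L>t]\le3e^{-10\psi(t)}$. This holds for both orders of the neighboring pair, so Lemma 6 gives $(\rho,\omega)$-tCDP. □

### 4.2 Accuracy

*Proof of accuracy in Theorem 3.* With probability at least $1-\beta/3$, no bit is flipped. Also, $N_j\le2\nu_j$ for all $j$, except with probability at most $\sum_je^{-\nu_j/3}\le\beta/3$. Condition on these events and on the counts.

The error in a bin is now a sum of independent centered terms. Level $j$ supplies $N_j$ terms, each at most $v_j$ in absolute value. For level 0 and for $j\ge1$, respectively,

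$$N_0v_0\le8A\sqrt{\Lambda/\rho},\quad N_0v_0^2\le\frac{32A}{\rho},\qquad\qquad N_jv_j\le16A\omega,\quad N_jv_j^2\le\frac{128A\omega^2}{2^j\Lambda}.$$

Let $\ell=\log(6k/\beta)$, and fix any set of levels. By Hoeffding's inequality, their combined contribution is at most $\sqrt{2\ell\sum_jN_jv_j^2}$ in every bin, except with probability $\beta/3$.

If $\ell\le\Lambda$, apply this to all levels. Since $\omega^2/\Lambda\le1/\rho$, the error is $O_\gamma(\sqrt{\ell/\rho})$.

If $\ell>\Lambda$, apply it only to the levels above $j_0=\lfloor\log_2(\ell/\Lambda)\rfloor$. They contribute $O_\gamma(\omega)$, and $\omega\le\sqrt{\Lambda/\rho}$. The other levels contribute at most $8A\sqrt{\Lambda/\rho}+16A\omega j_0$ with certainty.

In both cases the error is

$$O_\gamma\left(\sqrt{\min\{\ell,\Lambda\}/\rho}+\omega\log\max\{1,\ell/\Lambda\}\right).$$

Put $y=\sqrt{\log k}/(\omega\sqrt\rho)$. Since $\ell\le4\log k+\log(1/\beta)$, the first term is at most $\omega\min\{2y,1\}+\sqrt{\log(1/\beta)/\rho}$. Also $\ell/\Lambda\le1+4y^2\le(1+y)^4$. The error is therefore $O_\gamma(E^*)$.

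Finally, the expected total number of messages is $O(ng+k\sum_j\nu_jW_j)$. For fixed $\rho,\omega,\gamma$, each of $g$, $J$, $\nu_j$ and $W_j$ is polylogarithmic in $nk/\beta$. □

## 5 FURTHER LOWER BOUNDS

### 5.1 Optimality of the Protocol

We use the two group privacy bounds of [7, Section 2.2]. Under $(\rho,\omega)$-tCDP, the KL divergence between outputs on datasets at distance $t$ is at most $\rho t^2$ if $t<\omega$. It is always at most $\rho\omega^2e^{t/(\omega-1)}$.

*Proof of Corollary 4.* Theorem 3 gives the upper bound. Suppose a protocol has error $E$. Theorem 2 and its proof give $E=\Omega_\gamma(\sqrt{\log(1/\beta)/\rho})$ and $E\ge1/2$. This settles the case $k=2$.

For $k\ge3$ we follow the packing argument of [7]. Let $t=\lfloor2E\rfloor+1\le4E$. If $t>n$, we are done. Otherwise give $t$ users a common uniformly random item, and fix the other inputs. The output identifies that item with probability at least $0.9$. By Fano's inequality, the mutual information between them is at least $\frac14\log k$.

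This mutual information is at most the group privacy bounds above. With $y$ as in Section 4.2, they give

$$t\ge\omega\min\{1,y/2\}\qquad\text{and}\qquad t\ge(\omega-1)\log(y^2/4).$$

Together these imply $t=\Omega(\omega\log(1+y))$. □

### 5.2 Independent Bins

Call a protocol *bin-by-bin* if, for each $u$, every user applies a randomizer $R^u$ to the bit $\mathbf 1[x_i=u]$ with fresh coins, and the results are summed separately for each $u$. The analyzer may combine the $k$ sums in any way.

**Proposition 14.** *Let $\gamma\in(0,1)$, $\rho\le1$, $k\ge131$ and $n\ge k\sqrt{\log k/\rho}$. Every $\gamma$-robustly $(\rho,\omega)$-tCDP bin-by-bin protocol has histogram error $\Omega((1-\gamma)\sqrt{\log k/\rho})$ at failure probability $1/2$.*

*Proof.* Let $K=\lfloor(k-1)/2\rfloor\ge65$. The protocol for each bin is $\gamma$-robustly $\sqrt{\rho/2}$-stable. Apply Corollary 10 to it with $\beta=1/\sqrt K$, $u=1$ and $v=a=b=0$. We get an integer $\Delta=\Omega(\eta\sqrt{\log k/\rho})$ with $K\Delta\le n$. In every bin, the transcripts for the counts $0$ and $\Delta$ have overlap more than $2/\sqrt K$.

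Form $K$ groups of $\Delta$ users. Give group $i$ the item $2i-1$ or the item $2i$, according to a fair coin, and give all other users the item $k$. The $i$th coin affects only the transcripts of its two bins. The two possible joint laws of those transcripts have overlap at least $4/K$.

Different pairs of bins are independent. So any analyzer recovers all the coins with probability at most $(1-2/K)^K\le e^{-2}<1/2$. Error below $\Delta/2$ would recover them all. □

### 5.3 Threshold Queries

The threshold queries count the users with $x_i\le j$, for each $j\in[k]$. Here a hybrid argument in the style of Cheu and Ullman [10] suffices.

**Proposition 15.** *Let $k\ge2$ and $D=\lfloor\log_2k\rfloor$. Every $\gamma$-robustly $(\rho,\omega)$-tCDP protocol for the $k$ threshold queries has error at least $\Delta/2$ at failure probability $1/4$, where*

$$\Delta=\left\lfloor\min\left\{(1-\gamma)n,\ \tfrac14\sqrt{D/\rho}\right\}\right\rfloor.$$

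*Proof.* Assume $\Delta\ge1$. Let $n-\Delta\ge\gamma n$ users hold the item 1, and let $C$ be the law of their sum. Identify $[2^D]$ with $\{0,1\}^D$ in lexicographic order, and let $U$ be uniform on it. By robustness and the convexity of KL divergence, a sample from $C*R_U$ has mutual information at most $\rho$ with $U$.

By the chain rule, there is a prefix $w$ such that, given $w$, the next bit of $U$ has mutual information at most $\rho/D$ with the sample. Let $A_0$ and $A_1$ be the laws of $R(U)$ given the prefixes $w0$ and $w1$. Pinsker's inequality gives $\mathrm{TV}(C*A_0,C*A_1)\le\sqrt{2\rho/D}$. By (2),

$$\mathrm{TV}(C*A_0^{*\Delta},\ C*A_1^{*\Delta})\le\sqrt2/4<1/2.$$

These are the transcript laws when the other $\Delta$ users draw their items independently from the first interval or from the second. The threshold between the two intervals has count $n$ in one case and $n-\Delta$ in the other. Error below $\Delta/2$ would give a test with both error probabilities at most $1/4$, a contradiction. □
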